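# Exact order of symmetric Secant-like methods at a corner: a staircase and a resonance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Secant-like methods with symmetric divided differences depend on a parameter $\lambda\in(0,1]$ and converge quadratically at smooth simple roots. We study them at a root where a piecewise $C^3$ function has lateral derivatives of the same sign and ratio $q>1$, for non-terminating sequences started near the root. If $q<1+2\lambda$, the convergence is exactly linear. If $q>1+2\lambda$ and the second derivative on the flatter side is nonzero, the exact R-order is $2^{1/k}$ for an explicit integer $k\ge2$, apart from countably many values of $\lambda$ and a null set of starting points. For $q>2$ and one sign of that second derivative, $k\to\infty$ as $\lambda\to1/2$, and at $\lambda=1/2$ no sequence is Q-superlinear in any fixed number of steps. The linear rate and the orders $2^{1/k}$ extend, for almost all starting directions, to nondegenerate systems with one interface.

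*2020 Mathematics Subject Classification.* 65H05, 65H10.

*Key words and phrases.* Secant-like methods, Kurchatov's method, divided differences, non-differentiable operators, R-order.

## 1. INTRODUCTION

Newton's method is not directly applicable to an equation $F(x)=0$, with $F:D\subseteq\mathbb R^m\to\mathbb R^m$, when $F$ contains absolute values or maxima. A standard remedy is to replace $F'$ by a divided difference, that is, a linear operator satisfying $[y,z;F](y-z)=F(y)-F(z)$. This leads to the Secant method and to the Secant-like methods of [2].

Hernández-Verón, Hueso and Martínez [3] placed the two nodes symmetrically about the current iterate:

$$
\left\{\begin{array}{l}
x_{-1}\ne x_0\ \text{given in } D,\quad \lambda\in(0,1],\\
y_n=x_n-\lambda(x_n-x_{n-1}),\qquad z_n=x_n+\lambda(x_n-x_{n-1}),\\
x_{n+1}=x_n-[y_n,z_n;F]^{-1}F(x_n).
\end{array}\right.\tag{1.1}
$$

The choice $\lambda=1$ is Kurchatov's method [5]. They showed that, for smooth $F$, the order at a simple root is at least two for every $\lambda$. For non-differentiable $F$ they proved convergence with a linear upper bound on the error. Sufficient conditions for the convergence of related methods are given in [4, 9].

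Such bounds do not say how fast (1.1) converges when the non-differentiability lies at the solution itself, as it does in the local example of [3]. The closest result we know concerns the Secant method. Potra, Qi and Sun [7] proved that it is three-step Q-quadratic at a strongly semismooth scalar root whose lateral derivatives have positive product (see also [6]). Its R-order there is thus at least $2^{1/3}$, whatever the size of the corner.

The main objective of this work is to find the exact order of (1.1) at a corner. Let $q>1$ be the ratio of the lateral derivatives, and put

$$
\kappa=\frac{q-1}{q+1},\qquad \mu=\frac{q-1}{2\lambda},\qquad r=\frac{\lambda\kappa}{\lambda+\kappa}.\tag{1.2}
$$

For $\mu>1$ and $\lambda\neq1/2$, put also

$$
N=\min\{j\ge2:\ (1-2\lambda)(-\mu)^j\ge q\}.\tag{1.3}
$$

We call $\lambda$ a *jump value* if equality holds in (1.3) for $j=N$. For each $q$ there are at most countably many. Finally, let $c$ be the error constant of Newton's method on the flatter side, signed so that $c>0$ when a Newton step from that side crosses the root.

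For piecewise $C^3$ scalar equations and non-terminating sequences started near the root, we prove the following.

- If $\mu<1$, the convergence is linear with ratio $r$.
- If $\mu>1$ and $\lambda$ is neither $1/2$ nor a jump value, the exact R-order is $\sqrt2$ for $c<0$ and $2^{1/N}$ for $c>0$. For each $x_0$, at most two values of $x_{-1}$ are exceptions.
- At a jump value with $c>0$, the exact R-order can be $3^{1/(N+2)}$.
- If $\lambda=1/2$, $q>2$ and $c>0$, the quotient of consecutive errors is close to $r$ in all but $O(\log n)$ of the first $n$ steps.

So weak corners are the ones that always destroy superlinear convergence. At strong corners the order can be a non-monotone staircase function of $\lambda$, and it has no lower bound greater than one, in contrast with the Secant method.

Working with quotients of consecutive errors is a known device for the Secant method at multiple roots [1, 8]. What is particular to (1.1) is that, in a suitable variable, the limiting recurrence is piecewise affine.

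The paper is organized as follows. Section 2 derives the error equations, and Section 3 obtains the order of convergence. Section 4 treats the jump values and $\lambda=1/2$. Section 5 deals with systems, Section 6 contains examples, and Section 7 gives the conclusions.

Throughout, $t_+=\max\{t,0\}$, and $a\asymp b$ means that $a/b$ lies between two positive constants. A sequence has *exact R-order* $\sigma>1$ if $-\log\|x_n-x^*\|\asymp\sigma^n$ for large $n$. This is equivalent to the definition in [3].

## 2. ERROR EQUATIONS AT A CORNER

In Sections 2–4 we apply (1.1) to a real function $f$ under the following conditions (C):

**(C1)** $f(x^*)=0$, and $f$ is of class $C^3$ on each of two intervals $[x^*-\delta_0,x^*]$ and $[x^*,x^*+\delta_0]$.

**(C2)** The lateral derivatives of $f$ at $x^*$ are different and have positive product.

The method is invariant under translations and reflections of the variable, and under multiplication of $f$ by a nonzero constant. We therefore take $x^*=0$ and

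$$
f(x)=x+\kappa|x|+\psi(x),\qquad \psi(0)=0,\qquad \psi'(x)=2\alpha_\pm x+O(x^2)\ \text{ for }\pm x\ge0,
$$

where $0<\kappa<1$ and $\psi'$ is Lipschitz. Then

$$
q=\frac{1+\kappa}{1-\kappa},\qquad \mu=\frac{\kappa}{\lambda(1-\kappa)},\qquad c=\frac{\alpha_-}{1-\kappa}.
$$

In Sections 2–4, a *sequence* is one generated by (1.1) from distinct points $x_{-1},x_0\in(-\delta,\delta)$ that never hits the root exactly. Here $\delta>0$ is sufficiently small. Both $\delta$ and the constants in $O(\cdot)$ depend only on $f$ and $\lambda$, unless we say otherwise. We write

$$
h_n=\lambda|x_n-x_{n-1}|,\qquad t_n=\frac{|x_n|}{h_n},\qquad \varepsilon_n=\max\{|x_n|,|x_{n-1}|\},
$$

and $\sigma_n=\operatorname{sgn}x_n$, $s_n=\sigma_n\min\{t_n,1\}$. The nodes are $x_n\pm h_n$, so they lie on opposite sides of the corner exactly when $t_n<1$. We call the index $n$ *one-sided* if $x_n<0$ and $t_n\ge1$.

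**Lemma 2.1.** *Under conditions (C), the iteration is well defined, $|x_{n+1}|\le\frac{1+\kappa}2|x_n|$ for $n\ge0$, and*

$$
x_{n+1}=-\frac{\kappa(1-t_n)_+}{1+\kappa s_n}\,|x_n|+O(\varepsilon_n|x_n|),\tag{2.1}
$$

$$
t_{n+1}=\mu_n(1-t_n)_++O(\varepsilon_n),\qquad
\mu_n=\begin{cases}\mu,&x_n<0,\\ \mu/q,&x_n>0.\end{cases}\tag{2.2}
$$

*Proof.* Put $A_n=[y_n,z_n;f]$ and $B_n=f(x_n)/x_n$. The divided difference of $|x|$ at $x_n\pm h_n$ is $s_n$, so

$$
A_n=1+\kappa s_n+O(\varepsilon_n),\qquad B_n=1+\kappa\sigma_n+O(|x_n|).
$$

Both are bounded below by a positive constant. From (1.1),

$$
x_{n+1}=\frac{A_n-B_n}{A_n}\,x_n,\qquad t_{n+1}=\frac{|A_n-B_n|}{\lambda B_n}.\tag{2.3}
$$

Since $A_n-B_n=-\kappa\sigma_n(1-t_n)_++O(\varepsilon_n)$, we obtain (2.1) and (2.2). The fraction in (2.1) is at most $\kappa$. This gives the contraction, and the next step is then well defined. □

In particular, $\varepsilon_n$ is non-increasing and tends to zero geometrically. The next lemma describes the steps in which the main term of (2.1) is negligible.

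**Lemma 2.2.** *Under conditions (C), there is a constant $C_0$ such that:*

*(a) if $t_n<1-C_0\varepsilon_n$, then $x_{n+1}<0$;*

*(b) if $t_n\ge1-C_0\varepsilon_n$, then $x_{n+1}=O(x_n^2)$ and $t_{n+1}=O(|x_n|)$;*

*(c) if $n$ is one-sided, then $x_{n+1}=cx_n^2+O(|x_n|^3)$;*

*(d) if $c<0$, then $x_n<0$ for all $n\ge2$.*

*Proof.* Item (a) follows from (2.1). In case (b) we have $h_n\le2|x_n|$, hence $\varepsilon_n=O(|x_n|)$, and we apply (2.1) and (2.2).

Suppose now that $x_n<0$ and $t_n\ge1-C_0\varepsilon_n$. The part of $[x_n-h_n,x_n+h_n]$ to the right of $0$ has length $h_n(1-t_n)_+=O(x_n^2)$. Therefore $\psi'(x)=2\alpha_-x+O(x_n^2)$ on the whole interval. It follows that $A_n=1+\kappa s_n+2\alpha_-x_n+O(x_n^2)$, and

$$
A_nx_{n+1}=A_nx_n-f(x_n)=-\kappa(1-t_n)_+|x_n|+\alpha_-x_n^2+O(|x_n|^3).
$$

This proves (c). Together with (a), it also shows that, for $c<0$, a negative iterate $x_n$ with $n\geq 0$ is followed by a negative one. If $x_1>0$, then $t_1=O(\delta)$ by (a) and (b), so $x_2<0$ by (a). This proves (d). □

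After a quadratic step, $t_n$ is close to zero. To follow the subsequent steps, define

$$
t^*=\frac{\mu}{1+\mu},\qquad \theta_1=\frac\mu q,\qquad \theta_{j+1}=\mu(1-\theta_j).
$$

Then $\theta_j-t^*=(-\mu)^{j-1}(\theta_1-t^*)$. Using $q=1+2\lambda\mu$, we get

$$
\theta_1-t^*=\frac{(1-2\lambda)\mu^2}{q(1+\mu)},\qquad
\theta_j-1=\frac{(1-2\lambda)(-\mu)^{j+1}-q}{q(1+\mu)}.\tag{2.4}
$$

Hence, for $\mu>1$ and $\lambda\ne1/2$, we have $\theta_1,\dots,\theta_{N-2}\in(0,1)$ and $\theta_{N-1}\ge1$. Equality holds exactly at the jump values.

**Lemma 2.3.** *Assume (C) and $\mu>1$, and let $e=t_n+\varepsilon_n$ be sufficiently small.*

*(a) If $x_n<0$, then $t_{n+1}=\mu+O(e)$, the index $n+1$ is one-sided, and $|x_{n+1}|\asymp|x_n|$.*

*(b) If $x_n>0$ and $\lambda\ne1/2$, then for $1\le j\le N-1$,*

$$
x_{n+j}<0,\qquad t_{n+j}=\theta_j+O(e),\qquad |x_{n+j}|\asymp x_n .
$$

*Proof.* Item (a) and the case $j=1$ of (b) follow from (2.1) and (2.2) with $t_n=O(e)$. If (b) holds for some $j\le N-2$, then $1-t_{n+j}$ is bounded below by a positive constant, because $\theta_j<1$. The same two equations then give (b) for $j+1$. □

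## 3. LOCAL ORDER OF CONVERGENCE

We begin with a criterion for linear convergence.

**Lemma 3.1.** *Assume (C) and $\mu\ne1$. If $\limsup t_n<1$, then $x_{n+1}/x_n\to r$.*

*Proof.* By (2.1), $x_n<0$ for large $n$. Then (2.2) gives $t_{n+1}-t^*=-\mu(t_n-t^*)+o(1)$. The finite number $U=\limsup|t_n-t^*|$ satisfies $U=\mu U$, so $t_n\to t^*$. By (2.1),

$$
\frac{x_{n+1}}{x_n}\longrightarrow\frac{\kappa(1-t^*)}{1-\kappa t^*}=\frac{\kappa}{1+\mu(1-\kappa)}=r.\qquad\square
$$

**Theorem 3.2.** *Assume (C) and $q<1+2\lambda$. Then every sequence satisfies $x_{n+1}/x_n\to r$.*

*Proof.* By (2.2), $\limsup t_n\le\mu<1$. □

For $\mu>1$, we call a sequence *exceptional* if $x_{n+1}/x_n\to r$. By (2.2), $\liminf t_n>0$ implies $\limsup t_n<1$. Thus Lemma 3.1 shows that

$$
\liminf t_n=0\quad\text{for every non-exceptional sequence.}\tag{3.1}
$$

We shall also use the following observation, for $d>1$ and a fixed index $p$:

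$$
|x_{p+(i+1)k}|\asymp|x_{p+ik}|^d\ \ (i\ge0)\quad\Longrightarrow\quad\text{the exact R-order is } d^{1/k}.\tag{3.2}
$$

Indeed, $\Lambda_i=-\log|x_{p+ik}|$ satisfies $\Lambda_{i+1}=d\Lambda_i+O(1)$, so $\Lambda_i=Cd^i+O(1)$. Here $C>0$ because $\Lambda_i\to\infty$. The remaining indices are covered by the monotonicity of $|x_n|$.

We can now prove the main result.

**Theorem 3.3.** *Assume (C) and $q>1+2\lambda$, and consider a non-exceptional sequence.*

*(i) If $c<0$, its exact R-order is $\sqrt2$.*

*(ii) If $c>0$ and $\lambda$ is neither $1/2$ nor a jump value, its exact R-order is $2^{1/N}$, with $N$ given by (1.3).*

*Proof.* By (3.1), we can choose $n\ge2$ with $t_n+\varepsilon_n$ as small as we wish. If $x_n<0$, the index $n+1$ is one-sided by Lemma 2.3(a). If $x_n>0$, we are in case (ii) by Lemma 2.2(d). Then $\theta_{N-1}>1$, and $n+N-1$ is one-sided by Lemma 2.3(b). So there is a one-sided index $p$.

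By Lemma 2.2,

$$
x_{p+1}=cx_p^2+O(|x_p|^3),\qquad t_{p+1}+\varepsilon_{p+1}=O(|x_p|).
$$

In case (i), $x_{p+1}<0$. Lemma 2.3(a) shows that $p+2$ is one-sided and $|x_{p+2}|\asymp x_p^2$.

In case (ii), $x_{p+1}>0$. Lemma 2.3(b) shows that $p+N$ is one-sided and $|x_{p+N}|\asymp x_p^2$.

The constants do not depend on $p$. We can therefore repeat the argument indefinitely and apply (3.2). □

The exceptional sequences are rare, as the next result shows. It needs no condition on $c$ and includes the jump values.

**Theorem 3.4.** *Assume (C), $q>1+2\lambda$ and $\lambda\ne1/2$. For each $x_0$, at most two values of $x_{-1}$ give an exceptional sequence. Every other sequence has R-order at least $2^{1/(N+2)}$.*

*Proof.* Fix a small $\eta>0$, and then take $\delta$ small compared with $\eta$. We claim that if $t_n\le\eta$, then some $n'$ with $n<n'\le n+N+1$ satisfies the hypothesis of Lemma 2.2(b).

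If $x_n<0$, take $n'=n+1$. If $x_n>0$, Lemma 2.3(b) gives $t_{n+N-1}\ge1-O(\eta)$, and hence $t_{n+N}=O(\eta)$. When $x_{n+N}>0$, take $n'=n+N-1$, by Lemma 2.2(a). When $x_{n+N}<0$, take $n'=n+N+1$, by Lemma 2.3(a). This proves the claim.

Now $x_{n'+1}=O(x_n^2)$ and $t_{n'+1}=O(\delta)\le\eta$, so the claim applies again. The error is thus squared, up to a constant, at least once every $N+2$ steps. With (3.1), this proves the second assertion.

It also shows that an exceptional sequence has $t_n>\eta$ for all $n\ge0$. By (2.2) and Lemma 2.2(a), such a sequence satisfies

$$
\eta<t_n\le1-\frac{\eta}{2\mu}\quad(n\ge0),\qquad x_n<0\quad(n\ge1).
$$

We finish with the usual cone argument for stable manifolds. Consider the rectangles $0<\sigma x<\delta$, $\eta\le t\le1-\eta/(2\mu)$, where $\sigma=\pm1$. On each of them, (2.3) reads

$$
(x,t)\mapsto\Big(x\,\frac{A-B}A,\ \frac{\sigma(B-A)}{\lambda B}\Big),
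$$

where

$$
A=1+\kappa\sigma t+\frac12\int_{-1}^1\psi'\Big(x+\frac{\tau x}t\Big)d\tau,\qquad B=1+\kappa\sigma+\int_0^1\psi'(\tau x)\,d\tau .
$$

The two integrals are $O(\delta)$. Their Lipschitz constants are $O(1)$ in $x$ and $O(\delta)$ in $t$. So the differences between two exceptional sequences with the same $x_0$ satisfy

$$
|\Delta x_{n+1}|\le|\Delta x_n|+C\delta|\Delta t_n|,\qquad
|\Delta t_{n+1}|\ge(\mu_n-C\delta)|\Delta t_n|-C|\Delta x_n| .
$$

Suppose $\Delta t_0\ne0$. Since $\Delta x_0=0$, we get $\Delta t_1\ne0$ and $|\Delta x_1|\le\sqrt\delta\,|\Delta t_1|$. For $n\ge1$ we have $\mu_n=\mu$, and induction gives

$$
|\Delta t_{n+1}|\ge\tfrac{1+\mu}2|\Delta t_n|,\qquad|\Delta x_{n+1}|\le\sqrt\delta\,|\Delta t_{n+1}| .
$$

This contradicts $|\Delta t_n|<1$. Hence $x_0$ determines $t_0$, and therefore $|x_{-1}-x_0|$. □

## 4. CRITICAL VALUES OF THE PARAMETER

Theorem 3.3(ii) leaves out the jump values and $\lambda=1/2$. At a jump value, one node falls almost exactly on the corner, and the outcome is decided by

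$$
\Gamma=\frac{\kappa c}\lambda+\frac\lambda2(\alpha_+-\alpha_-).
$$

**Theorem 4.1.** *Assume (C), $q>1+2\lambda$ and $c>0$, and let $\lambda$ be a jump value. Consider a sequence with a one-sided index, for instance one with $x_0<0$ and $t_0\ge1$. Its exact R-order is*

$$
2^{1/N}\ \text{ if }(1-2\lambda)\Gamma<0,\qquad 3^{1/(N+2)}\ \text{ if }(1-2\lambda)\Gamma>0 .
$$

*Proof.* Let $p$ be one-sided and put $a=|x_p|$. Then $x_{p+1}=ca^2+O(a^3)$ and $t_{p+1}=ca/\lambda+O(a^2)$. The nodes of step $p+1$ are $\pm\lambda a+O(a^2)$, so

$$
A_{p+1}=1+\Gamma a+O(a^2),\qquad B_{p+1}=1+\kappa+O(a^2).
$$

By (2.3),

$$
t_{p+2}=\theta_1-\frac{\Gamma a}{\lambda(1+\kappa)}+O(a^2).
$$

For $n\ge p+2$ we have $\varepsilon_n=O(a^2)$. Lemma 2.3(b), equation (2.2) and $\theta_{N-1}=1$ then give

$$
-x_{p+N}\asymp a^2,\qquad t_{p+N}=1-\frac{(-\mu)^{N-2}\,\Gamma a}{\lambda(1+\kappa)}+O(a^2).
$$

By (1.3), $(-1)^N$ is the sign of $1-2\lambda$. If $(1-2\lambda)\Gamma<0$, the index $p+N$ is therefore one-sided.

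If $(1-2\lambda)\Gamma>0$, then $1-t_{p+N}\asymp a$. Equations (2.1) and (2.2) give $-x_{p+N+1}\asymp a^3$ and $t_{p+N+1}=O(a)$. By Lemma 2.3(a), the index $p+N+2$ is one-sided and $|x_{p+N+2}|\asymp a^3$.

In both cases we repeat the argument and apply (3.2). □

For $\lambda=1/2$, equation (2.4) gives $\theta_1=t^*$ for every $q$. Each quadratic step that crosses the root then sends $t_n$ almost exactly to the repelling fixed point $t^*$. The smaller the error, the longer $t_n$ stays there. This is the resonance of the title.

**Theorem 4.2.** *Assume (C), $\lambda=1/2$, $q>2$ and $c>0$. Every sequence has the following properties.*

*(i) For each $\zeta>0$, the number of indices $j\le n$ with $|x_{j+1}/x_j-r|>\zeta$ is $O(\log n)$. The constant may depend on $\zeta$ and on the sequence.*

*(ii) For each $k\ge1$, $\limsup|x_{n+k}/x_n|\ge r^k$. So the convergence is not $k$-step Q-superlinear.*

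*(iii) If $\psi$ is even, then $\limsup|x_n|^{1/n}\ge r/\mu^2$. So in this case the convergence is not R-superlinear.*

*Proof.* All three properties are clear for exceptional sequences. For any other sequence, (3.1) and Lemmas 2.3(a) and 2.2(c) show that infinitely many iterates are positive. Let $1\le n_1<n_2<\cdots$ be their indices, and put $a_i=|x_{n_i-1}|$. By Lemma 2.2(a) and (b),

$$
t_{n_i}=O(a_i),\qquad x_{n_i+1}<0,\qquad a_{i+1}\le x_{n_i}=O(a_i^2).\tag{4.1}
$$

Write $u_n=t_n-t^*$. Since $\theta_1=t^*$, equation (2.2) gives $u_{n_i+1}=O(a_i)$ and

$$
u_{n+1}=-\mu u_n+O(x_{n_i})\qquad\text{if }n_i<n<n_{i+1}\text{ and }t_n<1.\tag{4.2}
$$

We may suppose $\zeta<r$. By (2.1), there is $\eta\in(0,1-t^*)$ such that, for large $n$, the conditions $x_n<0$ and $|u_n|\le\eta$ imply $|x_{n+1}/x_n-r|\le\zeta$. From now on, constants may depend on $\zeta$ and on the sequence, and $i$ is large.

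Let $j_i$ be the first index after $n_i$ with $|u_{j_i}|>\eta$. By Lemma 2.2(a), $j_i<n_{i+1}$. Iterating (4.2) gives $\eta<C\mu^{j_i-n_i}a_i$. By (4.1), $\log(1/a_i)$ is at least a positive multiple of $2^i$. Hence

$$
j_i-n_i\ge C'2^i\qquad\text{for some }C'>0.\tag{4.3}
$$

From $j_i$ on, (4.2) gives $|u_{n+1}|\ge\frac{1+\mu}2|u_n|$ as long as $n<n_{i+1}$ and $t_n<1$. This lasts a bounded number of steps, because $t_n<1$ implies $|u_n|<1$. If instead $n<n_{i+1}$ and $t_n\ge1$, then $n+1=n_{i+1}$ by Lemma 2.2(c). Thus $n_{i+1}-j_i=O(1)$.

Each block $[n_i,n_{i+1})$ therefore contains $O(1)$ of the indices counted in (i). By (4.3), only $O(\log n)$ blocks start before $n$. This proves (i). The runs $n_i<n<j_i$ become arbitrarily long and $\zeta$ is arbitrary, which proves (ii).

Suppose finally that $\psi$ is even, and let $n=n_i$. Then

$$
[y_n,z_n;\psi]=\frac{\psi(h_n+x_n)-\psi(h_n-x_n)}{2h_n}=O(x_n),\qquad t_n\le\frac{2x_n}{a_i}=O(\sqrt{x_n}).
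$$

Now (2.3) gives $u_{n_i+1}=O(\sqrt{x_{n_i}})$. With $J=j_i-n_i$, equation (4.2) yields $\eta<C\mu^J\sqrt{x_{n_i}}$. Consequently, for some $C_1,C_2>0$,

$$
|x_{j_i}|\ge C_1(r-\zeta)^Jx_{n_i}\ge C_2\Big(\frac{r-\zeta}{\mu^2}\Big)^{J}\ge C_2\Big(\frac{r-\zeta}{\mu^2}\Big)^{j_i}.
$$

Letting $i\to\infty$ and then $\zeta\to0$ proves (iii). □

## 5. SYSTEMS WITH ONE INTERFACE

We now consider a root $x^*=0\in\mathbb R^m$ lying on one smooth hypersurface of non-differentiability. We assume:

**(S1)** Near $0$, $F=F_+$ where $g\ge0$ and $F=F_-$ where $g<0$. The maps $F_\pm$ and the real function $g$ are of class $C^3$ near $0$, and $F_+=F_-$ where $g=0$. Moreover $F(0)=0$, $g(0)=0$ and $\ell=g'(0)\ne0$.

**(S2)** The matrices $F'_\pm(0)$ are invertible and $q=\det F'_+(0)/\det F'_-(0)>1$.

We define $\kappa,\mu,r,N$ by (1.2) and (1.3). We use the divided difference

$$
[y,z;F]=\int_0^1F'(y+\tau(z-y))\,d\tau,
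$$

where $F'$ means $F'_+$ on $g\ge0$ and $F'_-$ on $g<0$. When $F$ is a sum of functions of one variable, it agrees with the componentwise divided difference of [3].

The difference $F'_+(0)-F'_-(0)$ vanishes on $\ker\ell$, so it has rank one. The determinant is therefore affine on the segment between the two matrices, and their mean is invertible. Multiplying $F$ by the inverse of this mean does not change (1.1). So we may suppose

$$
F'_\pm(0)=I\pm\kappa\,w\ell,\qquad \ell(w)=1 .
$$

Put $Q_\pm(v)=\frac12F'_\pm(0)^{-1}F''_\pm(0)(v,v)$. Our last condition is:

**(S3)** $c=\ell(Q_-(w))\ne0$, and the quadratic form $\ell\circ Q_+$ is not identically zero.

**Theorem 5.1.** *Assume (S1)–(S3). Suppose that $\mu<1$, or that $\mu>1$ and $\lambda$ is neither $1/2$ nor a jump value. For almost every $(v_{-1},v_0)\in\mathbb R^{2m}$ there is $\rho_0>0$ with the following property. For $0<\rho<\rho_0$, the iteration (1.1) started at $\rho v_{-1},\rho v_0$ is well defined and converges to $0$ without reaching it. Moreover:*

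*(i) if $\mu<1$, then $\|x_{n+1}\|/\|x_n\|\to r$;*

*(ii) if $\mu>1$, the exact R-order is $\sqrt2$ for $c<0$ and $2^{1/N}$ for $c>0$.*

*Proof.* Put $\xi_n=\ell(x_n)$, and define $h_n,t_n,\varepsilon_n,\sigma_n,s_n,\mu_n$ from the scalars $\xi_n$. We first study one step under the hypothesis

$$
0<\|x_j\|\le M|\xi_j|\quad(j=n-1,n),\qquad t_n\le M,\tag{5.1}
$$

with $M$ fixed and $\varepsilon_n$ small. Then $\varepsilon_n=O(h_n)$.

Along the segment joining $y_n$ and $z_n$, the function $\ell$ runs at constant speed over $[\xi_n-h_n,\xi_n+h_n]$, and $g=\ell+O(\varepsilon_n^2)$. So $g$ and $\ell$ have the same sign outside a fraction $O(\varepsilon_n)$ of the segment. Therefore

$$
[y_n,z_n;F]=I+\kappa s_nw\ell+O(\varepsilon_n),\qquad F(x_n)=x_n+\kappa|\xi_n|w+O(\xi_n^2).
$$

The divided difference has a uniformly bounded inverse, and

$$
x_{n+1}=-\frac{\kappa(1-t_n)_+}{1+\kappa s_n}|\xi_n|\,w+O(\varepsilon_n|\xi_n|).
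$$

Applying $\ell$ gives (2.1), and hence the contraction, for $\xi_n$. It also gives

$$
1-\frac{\xi_{n+1}}{\xi_n}=\frac{1+\kappa\sigma_n}{1+\kappa s_n}+O(\varepsilon_n),
$$

from which (2.2) follows. Lemmas 2.3 and 3.1 use only these facts.

For fixed $\eta>0$ we distinguish two types of step.

- *Type I: $t_n\le1-\eta$.* Then $\xi_{n+1}<0$ and $x_{n+1}/\xi_{n+1}=w+O(\varepsilon_n)$.
- *Type II: $t_n\ge1+\eta$.* Then $\varepsilon_n=O(|\xi_n|)$ and the segment lies on one side of the interface. By symmetry, $[y_n,z_n;F]=F'_\pm(x_n)+O(\xi_n^2)$, where $\pm$ is the sign of $\xi_n$. Hence $x_{n+1}=Q_\pm(x_n)+O(|\xi_n|^3)$.

Next we choose the starting directions. We require that $\ell(v_{-1})$ and $\ell(v_0)$ be distinct and nonzero, and that $\ell(Q_\pm(v_0))\ne0$. The number $t_0$ does not depend on $\rho$. Put $\hat t_0=t_0$, $\hat t_1=\mu_0(1-t_0)$ and $\hat t_{n+1}=\mu(1-\hat t_n)$ for $n\ge1$. We also require $\hat t_1\ne t^*$ and $\hat t_n\ne1$ for all $n$, which excludes countably many values of $t_0$. All these requirements hold almost everywhere.

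We show by induction that each $x_n/\xi_n$ is within $O(\rho)$ of one of the vectors

$$
\frac{v_{-1}}{\ell(v_{-1})},\qquad\frac{v_0}{\ell(v_0)},\qquad\frac{Q_\pm(v_0)}{\ell(Q_\pm(v_0))},\qquad w,\qquad\frac{Q_-(w)}c .
$$

Choose $M$ so that $M-1$ exceeds $t_0$, $\mu$ and the norms of these vectors. Since $t_{n+1}\le\mu+O(\rho)$, the induction keeps (5.1) valid. Only finitely many limiting values of $t_n$, or bounds for it, appear below, and none equals $1$. We fix $\eta$ smaller than half their distance from $1$.

If $\mu<1$, step $0$ is of type I or II, and all later steps are of type I. Thus the induction holds and $x_n/\xi_n\to w$. Lemma 3.1 gives (i).

If $\mu>1$, there is a first index $p$ with $\hat t_p>1$. We have $t_n=\hat t_n+O(\rho)$ for $n\le p$. So the steps before $p$ are of type I and step $p$ is of type II. Either $p=0$, or $\xi_p<0$ and $x_p/\xi_p=w+O(\rho)$. In both cases the induction hypothesis holds at $p+1$, and $t_{p+1}=O(\rho)$.

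By Lemma 2.3, one step of type I follows if $\xi_{p+1}<0$, and $N-1$ such steps follow if $\xi_{p+1}>0$. We then reach a step $p'$ of type II with $\xi_{p'}<0$, $|\xi_{p'}|\asymp\xi_p^2$ and $x_{p'}/\xi_{p'}=w+O(\rho)$. Hence

$$
x_{p'+1}=\xi_{p'}^2\big(Q_-(w)+O(\rho)\big),\qquad \xi_{p'+1}=(c+O(\rho))\,\xi_{p'}^2 .
$$

From here the argument repeats with fixed constants. Its period is $2$ if $c<0$ and $N$ if $c>0$. Since $\|x_n\|\asymp|\xi_n|$, assertion (ii) follows from (3.2). □

## 6. EXAMPLES

**6.1. A scalar equation.** Let $f(x)=2x+|x|+x^2$. Here $q=3$, $\mu=1/\lambda$, $c=1$, $\Gamma>0$, and $\psi$ is even. The integer $N$ is the least $j\ge2$ with $3\lambda^j\le|1-2\lambda|$, where $j$ must be even for $\lambda<1/2$ and odd for $\lambda>1/2$. Table 1 is obtained from this inequality and Theorems 3.3, 4.1 and 4.2.

| $\lambda$ | $(0,\frac13)$ | $\frac13$ | 0.4 | 0.45 | 0.49 | 0.5 | 0.51 | 0.6 | 0.8 | 0.9 |
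|---|---|---|---|---|---|---|---|---|---|---|
| order | $2^{1/2}$ | $3^{1/4}$ | $2^{1/4}$ | $2^{1/6}$ | $2^{1/8}$ | $1$ | $2^{1/9}$ | $2^{1/7}$ | $2^{1/9}$ | $2^{1/13}$ |

TABLE 1. R-orders of non-exceptional sequences. The entry for $\lambda=1/3$ assumes a one-sided index. The entry $1$ means that no sequence is R-superlinear.

From $\lambda=0.4$ on, every entry is below the order $2^{1/3}$ guaranteed for the Secant method.

**6.1.1. Remarks.**

1. For Kurchatov's method, the convergence is linear with ratio $(q-1)/(2q)$ when $q<3$. For $q>3$, the integer $N$ is the least odd $j\ge3$ with $(q-1)^j\ge2^jq$. Since $(q-1)^3-8q=(q+1)(q^2-4q-1)$, we have $N=3$ exactly when $q\ge2+\sqrt5$.

2. For fixed $q>2$, formula (1.3) gives
$$
N=\frac{\log(1/|1-2\lambda|)}{\log(q-1)}+O(1)\qquad\text{as }\lambda\to\tfrac12 .
$$
So infinitely many steps of the staircase accumulate on each side of $1/2$.

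3. At the threshold $\mu=1$, the rate depends on the starting points. Fix $t_0\in(0,1)$ and take $x_0<0$ small. Then (2.2) gives $t_{n+1}=1-t_n+O(\varepsilon_n)$ with summable errors, so $t_{2n}\to t=t_0+O(\varepsilon_0)$. By (2.1),
$$
\frac{x_{n+2}}{x_n}\to\frac{\kappa^2t(1-t)}{(1-\kappa t)(1-\kappa+\kappa t)}.
$$

**6.2. A boundary value problem.** The local example of [3, Section 5.2] is

$$
F(x)=Tx-10^{-2}(|x|+x^2),\qquad x\in\mathbb R^9,
$$

where $T=\operatorname{tridiag}(-1,2,-1)$ and the operations on $x$ are componentwise. Nine interfaces meet at the root $0$, so Theorem 5.1 does not apply. Nevertheless, a condition of the same form forces linear convergence.

The matrix $K=10^{-2}T^{-1}$ has positive entries. It satisfies $K\phi=\kappa\phi$, where $\phi_i=\sin(i\pi/10)$ and now $\kappa=1/(400\sin^2(\pi/20))$. We use the norm $\|x\|=\max_i|x_i|/\phi_i$, for which $\|K\|=\kappa$. The divided difference is the componentwise one, with the derivative used where two nodes coincide.

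**Proposition 6.1.** *Let $\lambda>\kappa/(1-\kappa)\approx0.1138$. Let $v_0$ have positive components, and let $v_{-1}$ differ from $v_0$ in every component. For small $\rho>0$, the sequence started at $\rho v_{-1},\rho v_0$ satisfies $0<C_1\le\|x_{n+1}\|/\|x_n\|\le C_2<1$ for all $n\ge2$.*

*Proof.* Let $S_n$ be the diagonal matrix of the numbers $s_n$ computed from each component. The iteration can be written as

$$
x_{n+1}=K\big[(I-|S_n|)|x_n|+S_nx_{n+1}+2x_nx_{n+1}-x_n^2\big].
$$

Since $\|K\|<1$, this defines $x_{n+1}=O(\|x_n\|)$. It then gives $\|x_{n+1}\|\le\kappa\max\{\|x_n\|,\|x_{n+1}\|\}+O(\|x_n\|^2)$. Hence $\|x_{n+1}\|\le(\kappa+O(\rho))\|x_n\|$, which is the upper bound.

Choose $\gamma>0$ such that $Kb\ge2\gamma\|b\|\phi$ for all $b\ge0$. If $x_n>0$, then

$$
x_{n+1}=Kb_n+O(\|x_n\|^2),\qquad b_n=(I-S_nK)^{-1}(I-S_n)x_n\ge(I-S_n)x_n\ge0 .
$$

Suppose that $n\ge1$ and $x_n\ge\gamma\|x_n\|\phi>0$. At a component $i$ where $x_{n-1}$ attains its norm, the upper bound gives $(S_n)_{ii}\le\mu+O(\rho)$, with $\mu=\kappa/(\lambda(1-\kappa))<1$. Therefore

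$$
\|b_n\|\ge\tfrac12\gamma(1-\mu)\|x_n\|,\qquad x_{n+1}\ge\gamma\|b_n\|\phi\ge\gamma\|x_{n+1}\|\phi .
$$

This gives the lower bound and reproduces the hypothesis at $n+1$.

It remains to start the induction. If $S_0\ne I$, then $b_0/\rho$ is a fixed nonzero vector with nonnegative components, so the hypothesis holds for $n=1$. If $S_0=I$, then $x_1=-(I-K)^{-1}Kx_0^2+O(\rho^3)\ne0$ and $S_1=O(\rho)$. Thus $x_2=K|x_1|+O(\rho\|x_1\|)$, and the hypothesis holds for $n=2$. □

Seven of the eight parameter values in Tables 11 and 12 of [3] lie in this range.

## 7. CONCLUSIONS

At a smooth simple root, the parameter of (1.1) does not affect the quadratic convergence. At a corner satisfying (C), it decides the order. The convergence is linear when $q<1+2\lambda$. Beyond this threshold, and for $c\neq0$, the generic order is $\sqrt2$ or $2^{1/N}$ according to the sign of $c$. For $c>0$ and $q>2$, the orders $2^{1/N}$ fall to one on both sides of the resonant value $\lambda=1/2$. The same linear rate and generic orders hold for systems under (S1)–(S3), with $q$ the ratio of the two Jacobian determinants.

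We have not determined the exact order when $\mu>1$ and $c=0$, or at jump values outside the cases of Theorem 4.1. For these, Theorem 3.4 gives a lower bound whenever $\lambda\ne1/2$. The threshold $\mu=1$ is only partly described, and a classification at roots where several interfaces meet remains open.
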